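# Breaking the Communication-Privacy-Accuracy Trilemma with a Short Public Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Kairouz and Özgür showed that the mean of $n$ vectors in the $d$-dimensional unit ball can be estimated from $\varepsilon$-locally private $b$-bit messages with optimal error $d/(n\kappa)$, where $\kappa=\min(\varepsilon^2,\varepsilon,b)$. Their theorem treats shared randomness as free, and they asked whether its amount can be reduced. We extend the theorem to a budget of $s$ shared bits in total. For $2^b\le d/2$, we achieve error
$$\frac{d}{n\min\left(\varepsilon^2,\ \varepsilon,\ b,\ \ln(1+2^{b+s}/n)\right)},$$
and we give a corresponding bound for longer messages. Our converse holds for arbitrary estimators. It matches the displayed rate up to constants, except in a window of $O(\log(2+\kappa))$ seed lengths, where a factor $O(\log(2+\kappa))$ remains. This gives a necessary and sufficient condition on $s$ for attaining the rate $d/(n\kappa)$. When shared randomness is counted per client instead, we find the minimax rate for $2^{b+s}\ge4d$, and the exact large-$n$ error for every budget.

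## 1 Introduction

Private distributed learning relies on averaging high-dimensional vectors from short, randomized reports. The reports can be very short because the clients and the server share random bits. A client may, for example, report one random coordinate without saying which one it chose. These bits are a resource. They must be distributed, and they must be independent of the data, so an adaptive procedure such as distributed SGD needs new ones in every round.

It is known that about $\log d-b$ shared bits are needed for the error to vanish [1, 2]. This does not say what accuracy a given seed buys. A short seed must also serve all $n$ clients at once, which correlates their errors, and worst-case data can make those errors add up. We quantify this effect. For short messages, the required seed length turns out to be governed by the number of clients rather than by the dimension.

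### 1.1 Problem Formulation

Client $i\in[n]$ holds an arbitrary $X_i$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. The target is $\bar X=\frac1n\sum_iX_i$. Fix $\varepsilon>0$ and integers $b\ge1$, $s\ge0$, and write
$$M=2^b,\qquad S=2^s,\qquad \kappa=\min(\varepsilon^2,\varepsilon,b).$$

**Shared randomness.** All parties see a seed $U$ that is independent of the data and takes at most $S$ values. Private randomness is free.

**Communication and privacy.** Client $i$ sends $Y_i\in[M]$, drawn from a Borel kernel $Q_i(\cdot|X_i,U)$. The messages are independent given the data and the seed. We require $\varepsilon$-local differential privacy (LDP): $Q_i(y|x,u)\le e^\varepsilon Q_i(y|x',u)$ for all $x,x',y,u$.

**Mean estimation.** The minimax error is
$$r=\inf_{U,\,Q^n,\,\hat X}\ \sup_{X^n\in\mathbb B^n}\mathbb E\|\hat X(U,Y^n)-\bar X\|^2 .$$
The estimator may be biased and nonlinear. Estimating by zero shows $r\le1$.

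**Per-client seeds.** In a second model, client $i$ sees a seed $U_i$ with at most $S$ values. The server sees all the seeds, and their joint law is arbitrary. We denote the minimax error by $r_{\rm loc}$. Clearly $r_{\rm loc}\le r$.

The symbols $\preceq,\succeq,\asymp$ hide absolute constants. We write $\log=\log_2$ and $\ln_+=\max(\ln,0)$. The mean norm of a standard Gaussian vector in $\mathbb R^j$ is $\mu_j$, so $j/2\le\mu_j^2\le j$. We set $\mu_j=0$ for $j\le0$.

### 1.2 Relation to Prior Work

Theorem 2.1 of [1] gives the rate $d/(n\kappa)$ with unlimited shared randomness, and proves it optimal when $\kappa=o(d)$ and $n\kappa>d$. Its scheme, SQKR, combines sampling with Kashin's representation, an approach also found in [3]. It uses up to about $\min(\lceil\varepsilon\rceil,b)\log d$ shared bits for each client. The accompanying converse on randomness, adapted from Acharya and Sun [2], rules out consistency when $b+s<\log d-2$.

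Later work has concentrated on constants. PrivUnit is optimal among unbiased protocols [4], and its accuracy can be approached with few bits using shared random codebooks [5, 6]. Feldman and Talwar [7] compress it to $O(\log(dn)+\varepsilon)$ bits without shared randomness, assuming an exponentially strong pseudorandom generator. Gandikota et al. [8] determine the bit cost of unbiased non-private quantization up to an additive $O(\log d)$. Trade-offs involving seed length are known for distribution testing [9].

Standard derandomization, by pairwise independence or in the manner of Newman [10], already brings the total seed down to $O(\log(nd))$ bits. Our contribution is the finer trade-off and its converse. We know of no earlier lower bound for this problem in which the seed length grows with $n$.

| | Shared bits in total | $\ell_2$ error |
|---|---|---|
| SQKR [1] | $O(n\min(\lceil\varepsilon\rceil,b)\log d)$ | $d/(n\kappa)$ |
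| Standard derandomization | $O(\log(nd))$ | $d/(n\kappa)$ |
| This work, upper bound | any $s$ | $d/(n\min(\kappa,\lambda))$ |
| This work, lower bound | any $s$ | $d/(n\min(\kappa,\lambda+\ln(2+\kappa)))$ |

*Table 1: Orders of the error, capped at 1. The quantity $\lambda$ is defined in (1).*

### 1.3 Our Contributions and Techniques

- We give a scheme for every seed length (Theorem 2.1). It replaces the independent sampling of SQKR by a fixed table, chosen so that no data set can align the sampling errors.
- We prove a converse for arbitrary estimators. The hard prior contains one nuisance vector for each value of the seed, and that vector conceals the mean when that value is drawn.
- We determine $r_{\rm loc}$ up to constants when $SM\ge4d$. We also show that consistent estimation is possible exactly when $S(M-1)\ge d$ (Theorem 3.1).

The converses draw on several established ideas. These are the van Trees inequality [11], the control of Fisher information by mutual information [12], the Föllmer drift [13], the rescaling of Barthe and Forster [14, 15], the pigeonhole method of discrepancy theory [16], and Gromov's waist theorem [17]. The term $\ln(SM/d)$ is a statistical counterpart of classical volume bounds for polytopes with few vertices [18].

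## 2 Mean Estimation with a Short Seed

The effect of the seed is measured by
$$\lambda=\ln\left(1+\frac{SM}{n}+\left\lfloor\frac{M}{4d}\right\rfloor\right).\tag{1}$$

**Theorem 2.1.** *Let $\kappa\le d$. For mean estimation under $\varepsilon$-LDP with $b$-bit messages and $s$ shared bits in total:*

*(i)* $\displaystyle r\preceq\frac{d}{n\min(\kappa,\lambda)}$;

*(ii)* $\displaystyle r\succeq\min\left\{1,\frac{d}{n\min(\kappa,\ \lambda+\ln(2+\kappa))}\right\}$;

*(iii) if $M\le d/2$, then also* $\displaystyle r\succeq\min\left\{1,\frac d{SM}\right\}$.

It follows that
$$r\asymp\min\left\{1,\frac{d}{n\min(\varepsilon^2,\varepsilon,b,\lambda)}\right\}\tag{2}$$
whenever $\lambda\succeq\ln(2+\kappa)$. For $M\le d/2$, (2) also holds whenever $\min(\kappa,\lambda)=O(1)$. In particular, it then holds for every seed length if $\varepsilon=O(1)$ or $b=O(1)$. For $M\notin(d/2,4d)$, the bounds never differ by more than a factor $O(\ln(2+\kappa))$.

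Taking $s=\lceil\log n\rceil$ gives $\lambda\ge b\ln2$ and recovers the rate of [1]. The next statement says when a shorter seed suffices.

**Corollary 2.1.** *Consider a sequence of problems with $\kappa\le d$, $n\kappa/d\to\infty$ and $M\notin(d/2,4d)$. Then $r=O(d/(n\kappa))$ if and only if $\lambda=\Omega(\kappa)$. For $M\le d/2$, this condition reads*
$$s\ge\begin{cases}\log(n\varepsilon^2)-b-O(1),&\varepsilon\le1,\\ \log n-b+\Omega(\min(\varepsilon,b))-O(1),&\varepsilon>1.\end{cases}$$

With unlimited randomness, message bits beyond $\lceil\varepsilon\rceil$ do not improve the rate. The corollary shows that each of them can replace one bit of the seed.

Call an estimator *additive* if $\hat X=\frac1n\sum_ic_i(U,Y_i)$ for some functions $c_i$. The estimators of SQKR and of our scheme are additive. For this class, the remaining logarithm can be removed.

**Proposition 2.1.** *If $M\le d/2$, the minimax error over schemes with additive estimators, biased or not, satisfies (2) for all $n,\varepsilon,s$.*

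### 2.1 Table-Sampled Kashin's Response

**Pre-processing.** As in SQKR, a client represents its vector by $N=\Theta(d)$ bounded coefficients. We divide these into *cells* of $\ell$ coefficients, and group the cells into $B$ *blocks*.

**Sampling.** A fixed table assigns a block to each pair of client and seed value. The client privately picks a cell in its block and names it with at most $b-\ell$ bits.

**Quantization and privatization.** The client rounds the $\ell$ coefficients to signs and applies $2^\ell$-ary randomized response.

For $\ell\le\varepsilon$, private randomness contributes error $d/(n\ell)$. The seed contributes a further $B/S\asymp d2^\ell/(\ell SM)$. Balancing the two gives $2^\ell\approx SM/n$, which explains (1). The table is part of the scheme, and the data may depend on it. Appendix B.1 contains the analysis.

### 2.2 Concealing the mean from every seed

We generate each input from a Brownian path, which we pause at a random time. For each seed value $u$, at most $k$ messages then have conditional probability above $1/k$. Their likelihood gradients span a subspace of dimension at most $k$. All other messages together carry Fisher information $O(\ln(1+M/k))$.

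Into the next short increment of the path we insert a common signal $\theta$ and nuisance vectors $g_1,\dots,g_S$. The vector $g_u$ can cancel the effect of $\theta$ on the subspace belonging to $u$. Each such cancellation has low rank, so all $S$ nuisance vectors fit into the increment when $k$ is about $n/S$, up to a factor $1+\kappa$. This leaves information of order $\lambda+\ln(2+\kappa)$ per client. Appendix B.2 gives the proof.

## 3 Shared Randomness Counted per Client

Section 4 of [1] counts shared bits client by client. In that model, the dimension takes the place of $n$.

**Theorem 3.1.** *(i) If $\kappa\le d$, then*
$$r_{\rm loc}\succeq\min\left\{1,\frac{d}{n\min(\kappa,\ 1+\ln_+(SM/d))}\right\},$$
*and this order is achievable whenever $SM\ge4d$.*

*(ii) Let $m=S(M-1)$. For every $n$ and $\varepsilon>0$,*
$$r_{\rm loc}\ge(\mu_{d-m}/\mu_d)^2 .$$
*Equality holds in the limit $n\to\infty$ with the other parameters fixed.*

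The achievability in (i) is a small modification of SQKR. Sampling whole groups of coordinates already appears in the statistical scheme of [1]. The substance of (i) is its converse, which holds for every $n$ and every estimator. Part (ii) replaces the necessary condition $b+s\ge\log d-2$ of [1, 2] by an exact threshold, and gives the exact limiting error below it.

## 4 Conclusion

We have added the seed length to the trade-off between communication, privacy and accuracy, and found the condition under which a short seed costs only a constant factor. Three points remain open:

- removing the term $\ln(2+\kappa)$ from Theorem 2.1(ii) for nonadditive estimators;
- determining the finite-$n$ error near the consistency threshold;
- constructing the sampling table explicitly.

## A Preliminaries

We use the following known results. Information is measured in nats.

- **Kashin's representation [19].** There is an absolute constant $K$ such that, for $2d\le N\le4d$, some linear contraction $F:\mathbb R^N\to\mathbb R^d$ satisfies $\mathbb B\subseteq\frac K{\sqrt N}F([-1,1]^N)$.
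- **Transportation inequality [20].** Any law $\nu$ can be coupled with $\gamma=\mathcal N(0,I_d)$ at mean squared distance at most $2D(\nu\|\gamma)$.
- **Waist theorem [17].** For $1\le m\le d-1$, every continuous $f:\mathbb S^{d-1}\to\mathbb R^m$ has a fiber whose geodesic $t$-neighborhood, for every $t>0$, has at least the measure of the $t$-neighborhood of an equatorial $\mathbb S^{d-1-m}$.
- **Sudakov's inequality [21].** A set $T$ with Gaussian width $w(T)=\mathbb E\sup_{t\in T}\langle G,t\rangle$ can be covered by at most $\exp(Cw(T)^2/a^2)$ balls of radius $a$.
- **Privacy and divergence [22].** Two output laws of an $\varepsilon$-LDP channel have relative entropy at most $\min(\varepsilon,\varepsilon(e^\varepsilon-1))$.

The last fact and the communication constraint give
$$I(X;Y|U)\le2\kappa\tag{3}$$
for every input law. The transportation inequality bounds the squared mean of $\nu$ by $2D(\nu\|\gamma)$. Hence, if $G$ is standard Gaussian and independent of $\mathcal G$,
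$$\mathbb E\|\mathbb E[G|\mathcal G,Y]\|^2\le2I(G;Y|\mathcal G).\tag{4}$$

**Lemma A.1.** *If $A\subseteq\mathbb S^{d-1}$ has normalized measure at least $e^{-d/50}$, there is a coupling of $Z\sim\gamma$ and $X\in A$ with $\mathbb E\langle Z,X\rangle\ge\sqrt d/2$.*

**Proof.** Let $Z'$ have law $\gamma$ conditioned on the cone over $A$. Couple it with $Z$ so that $\mathbb E\|Z-Z'\|^2\le d/25$, and put $X=Z'/\|Z'\|$. Conditioning on a cone does not change the law of the norm. Thus $\mathbb E\langle Z,X\rangle\ge\mu_d-\sqrt d/5\ge\sqrt d/2$. ∎

In the converses, we bound the worst-case error by the average error under a prior independent of the seeds. By convexity, we may assume that the estimator is deterministic.

## B Proof of Theorem 2.1

The lower bounds here use Theorem 3.1, which is proved independently in Appendix C.

### B.1 Achievability

**Encoding one cell.** Let $N\in[2d,4d)$ be a power of two. Write $X_i=\frac K{\sqrt N}Fa_i$ with $a_i\in[-1,1]^N$. For a parameter $L\ge1$, let $\ell$ be the largest power of two not exceeding $\min(L,\max(1,\kappa))$. Then $\ell\le\min(b,d)$. Partition $[N]$ into cells of size $\ell$.

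Given a cell, the client rounds each of its coefficients $a_{ij}$ to a sign with mean $a_{ij}$. It keeps the resulting string with probability
$$p=\frac{e^\varepsilon-1}{e^\varepsilon+2^\ell-1},$$
and otherwise replaces it by a uniform string. This is $\varepsilon$-LDP. Since $\ell\le\max(1,\varepsilon)$, we have $p\succeq\min(1,\varepsilon)$.

Let $\hat a_i$ equal $N/(\ell p)$ times the reported string on the cell, and zero elsewhere. Set $\hat X_i=\frac K{\sqrt N}F\hat a_i$. For a uniform cell, $\hat X_i$ is unbiased. In all cases,
$$\|\hat X_i\|^2\le\frac{K^2N}{\ell p^2}\preceq\frac d{\min(\kappa,L)}.\tag{5}$$
The server outputs $\hat X=\frac1n\sum_i\hat X_i$.

**Choosing the cell.** Group the cells into $B=\max(1,N2^\ell/(\ell M))$ equal blocks, indexed by $\mathbb Z_B$. A block contains at most $2^{b-\ell}$ cells, so the client can choose one uniformly and name it within its budget. This choice is independent of the data and does not affect privacy. If $B=1$, no seed is needed.

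Suppose $2\le B\le S$. Let $U=(u,w)$ be uniform on $[S/B]\times\mathbb Z_B$. Given tables $h_i:[S/B]\to\mathbb Z_B$, client $i$ uses block $h_i(u)+w$. Define $H\in\mathbb R^{S\times n}$ by
$$H_{(u,w),i}=B\,\mathbf 1\{h_i(u)+w=0\}-1 .$$

**Claim B.1.** *There are tables such that $\|H\alpha\|^2\le2n^2B+8nSB$ for all $\alpha\in[-1,1]^n$.*

**The $\ell_2$ error.** If coordinate $j$ lies in block $\beta$, then
$$\mathbb E[\hat a_{ij}|U=(u,w)]-a_{ij}=H_{(u,w-\beta),i}\,a_{ij}.$$
Applying the claim to $(a_{ij})_{i\le n}$ for each $j$ gives
$$\mathbb E\|\mathbb E[\hat X|U]-\bar X\|^2\le K^2\left(\frac{2B}S+\frac{8B}n\right).$$
Given $U$, the $\hat X_i$ are independent. Using (5) and $B\le N/\ell$, we obtain
$$r\preceq\frac d{n\min(\kappa,L)}+\mathbf 1\{B>1\}\frac{d\,2^\ell}{\ell SM}.\tag{6}$$
If $B>S$, the last term is at least $1/4$, so (6) holds because $r\le1$.

First take $L=\max(1,\log(SM/n))$. If $SM\ge2n$, the last term of (6) is at most $d/(n\ell)$. Otherwise $\ell=1$, and that term is at most $2d/(n\ln(1+SM/n))$. In both cases,
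$$r\preceq\frac{d}{n\min(\kappa,\ln(1+SM/n))}.$$
If $M\ge4d$, we may instead take $L=\log(M/N)\ge1$. Then $B=1$ and $L\succeq\ln(1+M/(4d))$. Since $\lambda\le\ln(1+SM/n)+\ln(1+\lfloor M/(4d)\rfloor)$, the better of the available choices proves (i). ∎

### B.2 Lower bound: part (ii)

Set
$$\chi=\max(1,2\kappa),\qquad\eta=\frac1{4\chi},\qquad k=\min\left(\frac d4,\frac n{S\chi}\right),\qquad J=8+64\ln\left(1+\frac Mk\right).$$
Here $k$ need not be an integer. Since $M/k\le4M/d+\chi SM/n$, we have $J\preceq\lambda+\ln(2+\kappa)$.

**Reductions.** Theorem 3.1(i) gives $r\succeq\min(1,d/(n\kappa))\ge1/n$. It remains to prove the bound involving $\lambda+\ln(2+\kappa)$. If $n<\chi d$, this also follows from Theorem 3.1(i), because $SM/d\le\chi SM/n$. If $J>d/64$, it follows from $r\succeq1/n$. We therefore assume $n\ge\chi d$ and $J\le d/64$, and show that $r\succeq d/(nJ)$.

**One client under a Brownian input.** Fix a client. Let $W$ be standard Brownian motion in $\mathbb R^d$, independent of $U$. Let $Y$ be the client's message on input $W_1/\|W_1\|$. For $\tau<1$, define
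$$p_\tau(y|z,u)=\mathbb P(Y=y\mid W_\tau=z,U=u),$$
$$v_\tau(y|z,u)=\nabla_z\ln p_\tau(y|z,u)=\frac{\mathbb E[W_1-z\mid W_\tau=z,U=u,Y=y]}{1-\tau}.$$
We discard pairs $(u,y)$ of probability zero. The remaining functions $p_\tau$ are smooth and positive. Abbreviate $v_\tau=v_\tau(Y|W_\tau,U)$, and let $T$ be independent and uniform on $[0,1/4]$.

**Claim B.2.** *We have $\mathbb E\|v_{T+\eta}-v_T\|^2\le4$, and*
$$\mathbb E\left[\|v_T\|^2\,\mathbf 1\{p_T(Y|W_T,U)\le1/k\}\right]\le32\ln(1+M/k).$$

Inequalities between symmetric matrices below are in the semidefinite order.

**Claim B.3.** *For subspaces $E_1,\dots,E_S\subseteq\mathbb R^d$ of dimension at most $k$, there are symmetric matrices $0\le\Gamma\le I_d$ and $0\le P_u\le I_d$ such that*
$$(I_d-P_u)\Gamma E_u=\{0\},\quad\operatorname{tr}P_u\le k,\quad\operatorname{tr}\Gamma\ge\frac{3d}4,\quad\sum_uP_u\le\frac{4Sk}dI_d .$$

Given $(T,W_T)$, apply this claim to
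$$E_u=\operatorname{span}\{v_T(y|W_T,u):p_T(y|W_T,u)>1/k\}.$$
The admissible matrices form a nonempty compact set defined by Borel conditions, so they can be chosen measurably.

Put $R_u=\Gamma(I_d-P_u)$. This is a contraction with $\operatorname{tr}R_u\ge3d/4-k\ge d/2$. Moreover, $R_U^\top v_T=0$ unless $p_T(Y|W_T,U)\le1/k$. Claim B.2 therefore gives
$$\mathbb E\|R_U^\top v_{T+\eta}\|^2\le2\mathbb E\|v_{T+\eta}-v_T\|^2+2\mathbb E\|R_U^\top v_T\|^2\le J.\tag{7}$$

**The prior.** Draw independent $\theta,g_1,\dots,g_S\sim\gamma$, common to all clients. Let $\delta^2=\eta/(1+4Sk/d)$. Independently for each client, draw $(T_i,z_i)$ with the law of $(T,W_T)$. Compute $\Gamma_i,P_{iu},R_{iu}$ from this pair and that client's encoder. Define
$$D_i=\delta\,\Gamma_i\Big(\theta+\sum_uP_{iu}g_u\Big)+D_i',\qquad Z_i=z_i+D_i+G_i,\qquad X_i=\frac{Z_i}{\|Z_i\|}.$$
Here $D_i'$ and $G_i$ are fresh centered Gaussian vectors with respective covariances
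$$\eta I_d-\delta^2\Gamma_i\Big(I_d+\sum_uP_{iu}^2\Big)\Gamma_i\qquad\text{and}\qquad(1-T_i-\eta)I_d .$$
The first matrix is positive semidefinite by Claim B.3.

This prior is independent of $U$. Given $(T_i,z_i)$, the vector $D_i$ has law $\mathcal N(0,\eta I_d)$. Thus $(T_i,z_i,z_i+D_i,Z_i)$ has the law of $(T,W_T,W_{T+\eta},W_1)$, and (7) applies to every client.

**A vector orthogonal to every estimator.** Let
$$V_0=\theta-g_U-\delta\sum_i\frac{R_{iU}^\top G_i}{1-T_i-\eta}.$$
Condition on $U$ and all the $(T_i,z_i)$. Then $V_0$ and $Z^n$ are jointly Gaussian, $V_0$ is centered, and
$$\operatorname{Cov}(Z_i,V_0)=\delta\Gamma_i-\delta\Gamma_iP_{iU}-\delta R_{iU}=0.$$
So $V_0$ is conditionally independent of $(Z^n,Y^n)$, and $\mathbb E\langle\hat X,V_0\rangle=0$.

Let $\mathcal G$ be generated by $U$, $\theta$, all the $g_u$ and all the $(T_i,z_i,D_i)$. Given $\mathcal G$, the triples $(G_i,X_i,Y_i)$ are independent. Hence
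$$V:=\mathbb E[V_0|\mathcal G,Y^n]=\theta-g_U-\delta\sum_i\xi_i,\qquad\xi_i=R_{iU}^\top\,v^{(i)}_{T_i+\eta}(Y_i|z_i+D_i,U),$$
where $v^{(i)}$ is the function $v$ of client $i$. Given $\mathcal G$, the $\xi_i$ are independent and centered. By (7),
$$\mathbb E\langle\hat X,V\rangle=0,\qquad\mathbb E\|V\|^2\le2d+\delta^2nJ.\tag{8}$$

**Correlation with the mean.** Gaussian conditioning gives
$$\mathbb E[\theta-g_U\mid U,T_i,z_i,Z_i]=\frac{\delta R_{iU}^\top(Z_i-z_i)}{1-T_i}.$$
Gaussian integration by parts, followed by Jensen's inequality, then yields
$$\mathbb E\langle X_i,\theta-g_U\rangle=\delta\,\mathbb E\frac{\operatorname{tr}\big(R_{iU}(I_d-X_iX_i^\top)\big)}{\|Z_i\|}\ge\delta\,\frac{d/2-1}{\sqrt d}\ge\frac{\delta\sqrt d}4 .$$
The last step uses $d\ge64J\ge4$. Also, $\mathbb E\langle X_i,\xi_j\rangle=0$ for $j\ne i$, and $\mathbb E\langle X_i,\xi_i\rangle\le\sqrt J\le\sqrt d/8$. Therefore $\mathbb E\langle\bar X-\hat X,V\rangle\ge\delta\sqrt d/8$.

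By Cauchy–Schwarz and (8),
$$\mathbb E\|\hat X-\bar X\|^2\ge\frac{d/64}{2d/\delta^2+nJ}.$$
Finally, $2d/\delta^2=8\chi(d+4Sk)\le40n$. Thus $r\succeq d/(nJ)$. ∎

### B.3 Part (iii) and Corollary 2.1

Let $j=\min(S,\lfloor d/(2M)\rfloor)\ge1$. The $j$ most likely seed values have total probability at least $j/S\ge\min(1,d/(4SM))$. Conditioned on this event, the scheme has $j$ seed values. The lower bound in Theorem 3.1(ii) is proved for any number of seed values, and here $m=j(M-1)\le d/2$. So the worst-case conditional error is at least $\mu_{d-m}^2/\mu_d^2\ge1/4$. This proves (iii).

In the corollary, sufficiency follows from (i). Conversely, suppose $r=O(d/(n\kappa))$, so that $r\to0$. Part (ii) gives $\lambda+\ln(2+\kappa)=\Omega(\kappa)$. Hence $\lambda=\Omega(\kappa)$ on the terms where $\kappa$ exceeds a large enough constant.

On the other terms, $\kappa$ is bounded. If $M\ge4d$, then $\lambda\ge\ln2$. If $M\le d/2$, then (iii) gives $SM/n=\Omega(\kappa)$. In both cases $\lambda=\Omega(\kappa)$. ∎

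## C Proof of Theorem 3.1

### C.1 Part (i)

**Achievability.** Use the cell encoder of Appendix B.1 with $L=\log(SM/N)\ge1$ and independent uniform seeds. The cell index has $\log(N/\ell)$ bits. The client takes as many of them as possible from its seed, and draws and sends the rest. This fits in $b$ bits because $\ell\le\min(b,L)$. The estimates are independent and unbiased, and $L\succeq1+\ln(SM/d)$. The upper bound follows from (5).

**A large set on which the encoder reveals little.** Fix a client, and write $P(u,y|x)=\mathbb P(U_i=u)Q_i(y|x,u)$. Let
$$t_0=8+2\ln_+(SM/d),\qquad k=\frac{SM}{e^{t_0}-1}.$$
Label each unit vector $x$ by the array $a_{uy}=\lfloor kP(u,y|x)\rfloor$. Its entries sum to at most $k$. The number of labels is therefore at most
$$\binom{SM+\lfloor k\rfloor}{\lfloor k\rfloor}\le\big(e(1+SM/k)\big)^k=e^{k(1+t_0)}\le e^{d/50}.$$
So some label class $A_i$ has measure at least $e^{-d/50}$.

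On $A_i$ we have $P(u,y|x)\le(a_{uy}+1)/k$, and these upper bounds sum to at most $1+SM/k=e^{t_0}$. Normalizing them gives a law from which every $P(\cdot|x)$, $x\in A_i$, has relative entropy at most $t_0$. Hence $I(X;Y_i|U_i)\le t_0$ for every input law on $A_i$.

Put $t=\min(t_0,2\kappa)$. By (3), the same bound holds with $t$ in place of $t_0$. We show that $r_{\rm loc}\succeq\min(1,d/(nt))$.

**The case $t\le d/64$.** Draw independent $\theta,G_1,\dots,G_n\sim\gamma$, and set $Z_i=(\theta+G_i)/\sqrt2$. Generate $X_i\in A_i$ from $Z_i$ by the coupling of Lemma A.1, with independent randomness for each client.

The vector $V_0=\theta-\sum_iG_i$ is uncorrelated with $Z^n$. It is therefore independent of $(Z^n,U^n,Y^n)$. Let $\mathcal G=\sigma(\theta,U^n)$ and $\xi_i=\mathbb E[G_i|\mathcal G,Y_i]$. Then
$$V=\mathbb E[V_0|\mathcal G,Y^n]=\theta-\sum_i\xi_i$$
satisfies $\mathbb E\langle\hat X,V\rangle=0$.

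Given $\mathcal G$, the pairs $(X_i,\xi_i)$ are independent and the $\xi_i$ are centered. By (4) and data processing, $\mathbb E\|\xi_i\|^2\le2t$. Thus $\mathbb E\|V\|^2\le d+2nt$. Since $\mathbb E[\theta|Z_i]=Z_i/\sqrt2$,
$$\mathbb E\langle X_i,V\rangle\ge\sqrt{d/8}-\sqrt{2t}\ge\sqrt{d/32}.$$
Cauchy–Schwarz gives $r_{\rm loc}\ge d/(32(d+2nt))$.

**The case $t>d/64$.** Draw the inputs independently and uniformly from $[-d^{-1/2},d^{-1/2}]^d$. By (3) and $\kappa\le d$, the conditional differential entropy of $X_i$ given $(U_i,Y_i)$ is at least $d\ln(2/\sqrt d)-2d$. The Gaussian maximizes entropy at a given variance, so the mean conditional variance of $X_i$ is at least $2e^{-5}/\pi$. The inputs remain independent given $(U^n,Y^n)$. Hence $r_{\rm loc}\succeq1/n\succeq d/(nt)$. ∎

### C.2 Part (ii)

**Lower bound.** Here $S$ may be any positive integer, and we may assume $m<d$. The encoder of client $i$ is determined by the map
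$$q_i(x)=(Q_i(y|x,u))_{u\in[S],\,y<M}\in\mathbb R^m.$$
Fix $\zeta\in(0,1)$. For a unit vector $z$, let $f_i(z)$ be the average of $q_i$ over the ball $(1-\zeta)z+\zeta\mathbb B$. This function is continuous. Let $A_i$ be its fiber supplied by the waist theorem.

Draw a uniform unit vector $\theta$. Let $z_i$ be a nearest point of $A_i$ to $\theta$, and draw $X_i$ uniformly from $(1-\zeta)z_i+\zeta\mathbb B$, independently across clients. Because $f_i$ is constant on $A_i$, the observations $(U^n,Y^n)$ are independent of $\theta$. Hence $\mathbb E\langle\hat X,\theta\rangle=0$.

On the other hand, the waist theorem gives
$$\mathbb E\langle z_i,\theta\rangle=\mathbb E\cos\operatorname{dist}(\theta,A_i)\ge\mathbb E\cos\operatorname{dist}(\theta,\mathbb S^{d-1-m})=\mu_{d-m}/\mu_d.$$
So the error is at least $(1-\zeta)^2(\mu_{d-m}/\mu_d)^2$. Let $\zeta\to0$.

**Achievability.** Give client $i$ a matrix $F_i\in\mathbb R^{m\times d}$ such that $\Pi_i=F_i^\top F_i$ is an orthogonal projection of rank $\min(m,d)$. Split the coordinates of $F_iX_i$ into $S$ groups of size $M-1$. An independent uniform seed selects one group $(a_1,\dots,a_{M-1})$.

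The client sends $y<M$ with probability $(1+\beta a_y)/M$, where $\beta=\tanh(\varepsilon/2)/M$. Otherwise it sends $M$. All these probabilities lie between $(1-\tanh(\varepsilon/2))/M$ and $(1+\tanh(\varepsilon/2))/M$, so the encoder is $\varepsilon$-LDP.

The statistic $(M\mathbf 1\{Y_i=y\}-1)/\beta$ is unbiased for $a_y$. Multiplying by $S$ and applying $F_i^\top$ gives an unbiased estimate of $\Pi_iX_i$, with variance bounded independently of $n$. The variance of the average thus tends to zero. Its largest possible bias is
$$\sup_{X^n}\Big\|\frac1n\sum_i(I_d-\Pi_i)X_i\Big\|=\sup_{\|v\|=1}\frac1n\sum_i\|(I_d-\Pi_i)v\|.$$
For independent, uniformly rotated projections, this converges almost surely to $\mu_{d-m}/\mu_d$. Indeed, the summands are 1-Lipschitz in $v$, so the law of large numbers holds uniformly on the sphere. Fixing one such sequence of projections completes the proof. ∎

## D Proof of Proposition 2.1

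Only the converse is needed. Let $c_0>0$ be a small absolute constant. If $S>n$, then $\lambda\succeq\kappa$ and Theorem 2.1(ii) suffices. If $SM\le n/c_0$, parts (ii) and (iii) suffice. In the remaining case, $k=\lfloor n/S\rfloor$ satisfies $1\le k\le c_0M$. In view of (ii), it is enough to show that an additive scheme with worst-case error $\rho\le1/144$ has $\rho\succeq d/(n\lambda)$.

**Selecting a client.** View the conditional bias $e_i(x)=\mathbb E[c_i(U,Y_i)|X_i=x,U]-x$ as an element of $L^2(U;\mathbb R^d)$. This space has dimension at most $Sd$. Let $\sigma_i^2(x)$ be the mean variance of $c_i$ given $X_i=x$ and $U$. For all inputs,
$$\Big\|\frac1n\sum_ie_i(x_i)\Big\|^2+\frac1{n^2}\sum_i\sigma_i^2(x_i)\le\rho .$$
Gaussian width is additive under Minkowski sums. A subset of a $j$-dimensional ball of radius $\sqrt\rho$ has width at most $\sqrt{\rho j}$. Averaging over clients, we find one, whose index we drop, with
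$$\sup_x\sigma^2(x)\le3n\rho,\qquad w(e(\mathbb B))\le3\sqrt{\rho Sd},\qquad w(\{\mathbb E_Ue(x):x\in\mathbb B\})\le3\sqrt{\rho d}.$$
By Sudakov's inequality, there are a center $e_0$ and a set $A\subseteq\mathbb S^{d-1}$ of measure at least $e^{-d/50}$ on which $\|e(x)-e_0\|^2\le C\rho S$. Take $(Z,X)$ from Lemma A.1, independent of $U$.

**Repeating its message.** Given $(X,U)$, draw $k$ independent messages, and put
$$\Psi=\frac1k\sum_{j\le k}c(U,Y^{(j)})-e_0(U).$$
Since $S\le n/k$,
$$\mathbb E\|\Psi\|^2\le\frac{3n\rho}k+2+2C\rho S\le2+\frac{C'n\rho}k,\qquad\mathbb E\langle Z,\Psi\rangle\ge\frac{\sqrt d}2-3\sqrt{\rho d}\ge\frac{\sqrt d}4 .$$
The vector $\Psi$ is a function of $U$ and the histogram of the $k$ messages. The histogram has entropy at most $k\Lambda$, where $\Lambda=1+\ln(1+M/k)\preceq\lambda$. By (4) and Cauchy–Schwarz,
$$d/16\le2k\Lambda\,\mathbb E\|\Psi\|^2\le4k\Lambda+2C'n\rho\Lambda .$$
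For small enough $c_0$, we have $4k\Lambda\le d/32$. Hence $\rho\succeq d/(n\lambda)$. ∎

## E Proof of Claims

### E.1 Proof of Claim B.1

Choose all table entries independently and uniformly. The columns $H_i$ are then independent and centered. Their covariance is block diagonal with blocks $BI_B-\mathbf 1\mathbf 1^\top$, so it is at most $BI_S$.

Let $\sigma_i$ be independent uniform signs. Symmetrization and the contraction principle [21] give
$$\mathbb E\max_{\alpha\in[-1,1]^n}\|H\alpha\|=\mathbb E\sup_{\|v\|\le1}\sum_i|\langle v,H_i\rangle|\le n\sqrt B+2\,\mathbb E\Big\|\sum_i\sigma_iH_i\Big\|\le n\sqrt B+2\sqrt{nSB}.$$
Some tables meet this bound, and squaring it proves the claim. ∎

### E.2 Proof of Claim B.2

Given $W_{[0,\tau]}$ and $W_1$, the rest of the path is a Brownian bridge independent of $(U,Y)$. For $\tau<\tau'<1$, the conditional mean of $(W_1-W_{\tau'})/(1-\tau')$ is therefore $(W_1-W_\tau)/(1-\tau)$. It follows that $v_\tau$ is a martingale in the filtration $\sigma(U,Y,W_{[0,\tau]})$.

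Thus $\Phi(\tau)=\mathbb E\|v_\tau\|^2$ is nondecreasing. By (3) and (4), $\Phi(1/2)\le4\chi$. Since $\eta\le1/4$,
$$\mathbb E\|v_{T+\eta}-v_T\|^2=4\int_0^{1/4}\big(\Phi(\tau+\eta)-\Phi(\tau)\big)\,d\tau\le4\eta\,\Phi(1/2)\le4 .$$

For the second bound, let $a=1/k$ and $\varphi(p)=p\ln\frac p{p+a}$. Then
$$\varphi''(p)=\frac{a^2}{p(p+a)^2}\ge\frac{\mathbf 1\{p\le a\}}{4p}.$$
By Jensen's inequality, $-\ln(1+Ma)\le\sum_y\varphi(p_y)\le0$ for every probability vector on $[M]$.

For fixed $(u,y)$, the process $p_\tau=p_\tau(y|W_\tau,u)$ is a martingale in the filtration of $W$, with differential $\langle\nabla p_\tau,dW_\tau\rangle$. Apply Itô's formula to the bounded process $\sum_y\varphi(p_\tau)$ and localize. This gives
$$\frac18\,\mathbb E\int_0^{1/4}\sum_y\frac{\|\nabla p_\tau\|^2}{p_\tau}\mathbf 1\{p_\tau\le a\}\,d\tau\le\ln(1+M/k).$$
Averaging over $U$, and using that $T$ has density 4, proves the claim. ∎

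### E.3 Proof of Claim B.3

Let the columns of $O_u$ be an orthonormal basis of $E_u$. If $E_u=\{0\}$, take $P_u=0$ and omit the corresponding term below. Set $\alpha=d/(4Sk)$. For $\zeta>0$, maximize
$$\ln\det\Sigma-\operatorname{tr}\Sigma-\alpha\sum_u\ln\det(\zeta I+O_u^\top\Sigma O_u)$$
over positive definite $\Sigma$. The last term, with its sign, is bounded above. The quantity $\ln\det\Sigma-\operatorname{tr}\Sigma$ tends to $-\infty$ when an eigenvalue tends to $0$ or $\infty$. So a maximizer exists.

At the maximizer, put
$$\Gamma=\Sigma^{1/2},\qquad P_u=\Gamma O_u(\zeta I+O_u^\top\Sigma O_u)^{-1}O_u^\top\Gamma .$$
Each $P_u$ is a positive semidefinite contraction of rank at most $k$. Multiplying the stationarity equation by $\Gamma$ on both sides gives
$$I_d-\Gamma^2=\alpha\sum_uP_u .$$
Consequently $\Gamma\le I_d$, $\sum_uP_u\le I_d/\alpha$, and $\operatorname{tr}\Gamma\ge\operatorname{tr}\Gamma^2\ge d-\alpha Sk=3d/4$.

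The singular values of $(I_d-P_u)\Gamma O_u$ have the form $\zeta x/(\zeta+x^2)$, so they are at most $\sqrt\zeta/2$. Let $\zeta\to0$ along a subsequence on which $\Gamma$ and all the $P_u$ converge. The limits have all the required properties. ∎
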